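\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Recovering an Undirected Network from Its Consensus Value under Weak Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the final consensus value tells about the network that produced it. We consider $N\geq3$ integrator agents on a connected, undirected and unweighted graph, with consensus gain $a$ and independent multiplicative measurement noises of a common known intensity $\sigma$. In explicit ranges of $a\sigma^2$, the first three moments of the consensus value do not depend on the graph, whether it is fixed or switching. The fourth moment, as a function of the initial state, determines a fixed graph. If $0<a\sigma^2\leq1/2000$, one explicit test decides every edge, whatever the size and the degrees of the graph, and polynomially many runs suffice to carry it out with high probability. For each $N$, the graph remains identifiable for all but finitely many values of $a\sigma^2$ in $(0,N/(2N-1))$.
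\end{abstract}

\section{Introduction}

A consensus protocol turns the initial states of a group of agents into one number, the group decision value. With exact measurements on a connected undirected graph, this number is the initial average \cite{OM}, and it carries no trace of the graph. Noisy measurements make it random. Additive noises are handled by decreasing gains \cite{HM,LZ}. In the model of \cite{LZ} with equal intensities, the decision value is Gaussian, and its law depends on the graph only through the number of edges.

Ni and Li \cite{NL} let the noise intensity be proportional to the distance between the two agents concerned. They showed that a suitable constant gain gives mean square and strong consensus, and that on balanced digraphs the decision value is unbiased and has finite variance. For connected undirected graphs with a common intensity, Li, Wu and Zhang \cite{LWZ} proved that $0<a\sigma^2<N/(N-1)$ is necessary and sufficient for mean square consensus. They bounded the variance in terms of the ratio of the extreme nonzero Laplacian eigenvalues, and computed it for two agents. Later work covers delays \cite{ZLZ} and random graphs \cite{LW}. To our knowledge, the decision value of this model has not been studied beyond its second moment.

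These results leave a natural question: does the law of the decision value remember the network? Existing methods of topology identification use time series of the agents' states \cite{SP,TD}, or snapshots taken before agreement \cite{SSJ}. Here the observer chooses the initial state, waits until the agents agree, and records one number.

We answer the question for connected undirected graphs with unit weights and a common noise intensity. Put $\theta=a\sigma^2$. For $0<\theta<N/(2N-1)$, the first three moments of the decision value are those of an average of the initial states with Dirichlet distributed weights, and so are the same for all graphs (Theorem \ref{thm-moments}). The fourth moment exceeds the Dirichlet one by a quartic form in the initial state. For $\theta\leq1/2000$, the edges can be read from the coefficients of this form (Theorem \ref{thm-test}). The constant is small, but it does not depend on $N$ or on the graph. For larger $\theta<N/(2N-1)$ we obtain identifiability outside a finite set of gains, and we do not know whether that set is empty.

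Three ideas are borrowed. Dirichlet limits are known for products of random stochastic matrices \cite{McK}, and our comparison was suggested by the hidden parameter process of the harmonic model \cite{GRT}, a jump process of the same averaging type. Bounding a high moment by a second moment at a larger noise level, through hypercontractivity \cite{Nelson}, is a device used for the parabolic Anderson model \cite{Le}. The maximum principle in Lemma \ref{lem-perturb} is modeled on the coalescing random walk duality of the voter model \cite{Liggett}.

Section \ref{sec-form} formulates the problem. Sections \ref{sec-fixed} and \ref{sec-switch} treat fixed and switching topologies. Section \ref{sec-ex} gives two examples, and Section \ref{sec-concl} concludes.

\section{Problem formulation}\label{sec-form}

Consider agents $1,\dots,N$, where $N\geq3$. An edge $(j,i)$ of the digraph $G=(\cN,\cE)$ means that $j$ belongs to the neighbor set $\cN_i$ of agent $i$. The closed-loop system of \cite{NL}, with all intensities equal to $\sigma>0$, is
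\begin{equation}\label{model}
dx_i=a\sum_{j\in\cN_i}(x_j-x_i)\,dt+a\sigma\sum_{j\in\cN_i}|x_j-x_i|\,dW_{ji},\qquad x(0)=x,
\end{equation}
where the $W_{ji}$ are independent standard Brownian motions. The common limit of the states, when it exists, is the decision value $z^*$. The observer knows $N$ and $\theta=a\sigma^2$, and wants to find $G$ from the law of $z^*$ for chosen initial states $x$.

With $\mathrm{sgn}\,0=1$, the processes $\int\mathrm{sgn}(x_j-x_i)\,dW_{ji}$ are independent Brownian motions by L\'evy's theorem. So, after time is rescaled by the factor $a$, the solution of (\ref{model}) has the same law as that of the linear equation
\begin{equation}\label{linear}
dx_i=\sum_{j\in\cN_i}(x_j-x_i)\big(dt+\sqrt\theta\,dB_{ji}\big).
\end{equation}
We work with (\ref{linear}), allow $\theta=0$ in it, and write its solution as $x(t)=A(t)x$. Its generator is
\[
\cL f=\sum_i\sum_{j\in\cN_i}\Big[(x_j-x_i)\partial_if+\frac\theta2(x_j-x_i)^2\partial_i^2f\Big].
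\]
All moments are finite on bounded time intervals, so Dynkin's formula holds for polynomials.

Let $m=\frac1N\sum_ix_i$ and $y_i=x_i-m$, and put
\[
V=\sum_iy_i^2,\qquad S_n=\sum_iy_i^n,\qquad q_i=\sum_{j\in\cN_i}(x_j-x_i)^2,\qquad P=\frac12\sum_iq_i.
\]
If the topology is balanced, then, as in \cite{NL}, $m(x(t))$ is a martingale and
\begin{equation}\label{LV}
\cL m^2=\frac{2\theta}{N^2}P,\qquad \cL V=-2\kappa P,\qquad \kappa=1-\theta\Big(1-\frac1N\Big).
\end{equation}

For $\theta>0$ and $n\geq2$ define
\[
\nu=\frac1\theta-1,\qquad K_n=N\prod_{l=1}^{n-1}(N\nu+l),\qquad \theta_n=\frac{2N}{nN-2}.
\]
If $\theta<1$, let $\omega$ have the Dirichlet law with parameters $(\nu,\dots,\nu)$, and let $D_n(x)=E(\omega^Tx)^n$. Note that $D_n(z1_N)=z^n$. Writing $\omega$ as a normalized vector of independent gamma variables gives, with $K_1=N$,
\begin{equation}\label{gf}
F_s(x):=\prod_i(1-sx_i)^{-\nu}=1+\sum_{n\geq1}\frac{\nu K_n}{n!}D_n(x)s^n .
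\end{equation}

\section{Networks with Fixed Topology}\label{sec-fixed}

Except in Lemma \ref{lem-Lp} and Corollary \ref{cor-directed}, this section uses the following assumption.

\medskip
(\textbf{A1}). The graph $G$ is fixed, undirected and connected.
\medskip

We write $d_i=|\cN_i|$ and $\bar\cN_i=\cN_i\cup\{i\}$, and denote the Laplacian by $L$ and the unit vectors by $\delta_i$. Sums over $e$ run over undirected edges $e=\{i,j\}$, and $\nabla_ex=x_i-x_j$ for a fixed orientation of $e$. Define
\begin{equation}\label{Q}
b(x)=\sum_e(\nabla_ex)^4,\qquad Q(x)=E\int_0^\infty b(x(t))\,dt .
\end{equation}
We first need integrability. The lemma allows switching, for later use.

\begin{lemma}\label{lem-Lp}
Let the topology be piecewise constant and balanced at all times. Put $r=1$ if it is always undirected, and $r=2(1-1/N)$ otherwise. Let $p\geq2$ and $(p-2)\theta r<2\kappa$. Then $E\int_0^\infty P\,dt<\infty$ and $\sup_tE|x(t)|^p<\infty$. If also $EV(x(t))\to0$, then $x(t)\to z^*1_N$ almost surely and in $L^p$.
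\end{lemma}

\emph{Proof}. We have $\sum_iq_iy_i^2\leq rPV$. In the undirected case this holds because the left side equals $\sum_{e=\{i,j\}}(\nabla_ex)^2(y_i^2+y_j^2)$. In the other case it follows from $y_i^2\leq(1-1/N)V$.

Let $Y=1+V+\varepsilon\int_0^tP\,ds$, where $\varepsilon=2\kappa-(p-2)\theta r>0$. Its quadratic variation has density $4\theta\sum_iq_iy_i^2\leq4\theta rPY$. By (\ref{LV}) and It\^o's formula, the drift of $Y^{p/2}$ is at most
\[
\frac p2Y^{p/2-1}P\,\big[\varepsilon-2\kappa+(p-2)\theta r\big]=0 .
\]
Hence $V$ and $\int_0^tP\,ds$ are bounded in $L^{p/2}$. The martingale $m(x(t))$ has quadratic variation $2\theta N^{-2}\int_0^tP\,ds$. By the Burkholder--Davis--Gundy inequality it is bounded in $L^p$, so it converges almost surely.

The nonnegative supermartingale $V$ also converges almost surely, and its limit is $0$ if $EV\to0$. The hypothesis remains true for some $p'>p$, so the convergence also holds in $L^p$. \hfill$\Box$

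\medskip
For undirected graphs and $p=n$, the hypothesis reads $\theta<\theta_n$. On a fixed balanced digraph with a spanning tree, $P\geq\lambda V$ for some $\lambda>0$, so $EV\to0$ by (\ref{LV}).

\begin{theorem}\label{thm-moments}
Assume (A1), and evaluate $m,V,S_3,S_4,Q$ at the initial state. Then
\begin{align}
Ez^*=m,\qquad E(z^*-m)^2&=\frac{V}{K_2}, && 0<\theta<\theta_2,\label{m2}\\
E(z^*-m)^3&=\frac{2S_3}{K_3}, && 0<\theta<\theta_3,\label{m3}\\
E(z^*-m)^4&=\frac{3\nu V^2+6S_4+12Q}{K_4}, && 0<\theta<\theta_4.\label{m4}
\end{align}
\end{theorem}

\emph{Proof}. Since $K_2=N^2\kappa/\theta$, (\ref{LV}) gives $\cL(m^2+V/K_2)=0$. Together with Lemma \ref{lem-Lp}, this proves (\ref{m2}).

Now let $\theta<\theta_3$, so that $\theta<1$. For small $s$ put
\[
\zeta_{ji}=\frac{s(x_j-x_i)}{1-sx_i}=1-\frac{1-sx_j}{1-sx_i}.
\]
On a balanced digraph, $\sum_{(j,i)\in\cE}\log(1-\zeta_{ji})=0$. Differentiating the product in (\ref{gf}) and using $\theta(\nu+1)=1$, we therefore get
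\begin{equation}\label{LF}
\cL F_s=\nu F_s\sum_{(j,i)\in\cE}\Big(\zeta_{ji}+\frac{\zeta_{ji}^2}2\Big)
=-\nu F_s\sum_{(j,i)\in\cE}\Big(\frac{\zeta_{ji}^3}3+\frac{\zeta_{ji}^4}4\Big)+O(s^5).
\end{equation}
With $h=x_j-x_i$, the last summand is $s^3h^3/3+s^4(h^3x_i+h^4/4)+O(s^5)$. The two orientations of an undirected edge add up to $-s^4h^4/2+O(s^5)$. Thus $\cL F_s=\frac\nu2s^4b+O(s^5)$, and comparing coefficients in (\ref{gf}) gives
\[
\cL D_3=0,\qquad \cL D_4=12b/K_4 .
\]
By Dynkin's formula and Lemma \ref{lem-Lp}, $E(z^*)^3=D_3(x)$ and $E(z^*)^4=D_4(x)+12Q(x)/K_4$.

By translation we may take $m=0$. Then $F_s=\exp(\nu\sum_{n\geq2}S_ns^n/n)$, so $D_3=2S_3/K_3$ and $D_4=(3\nu V^2+6S_4)/K_4$. \hfill$\Box$

\medskip
Formula (\ref{m2}) is a direct consequence of the Lyapunov identity in \cite{NL,LWZ}. It shows that the eigenvalue ratio in the variance bound of \cite[Remark 8]{LWZ} can be deleted. Formula (\ref{m3}) is more special, since it characterizes undirected graphs.

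\begin{corollary}\label{cor-directed}
Let $G$ be a fixed balanced digraph with a spanning tree, and let $0<\theta<N/(2N-2)$. Then (\ref{m3}) holds for all initial states if and only if $G$ is undirected.
\end{corollary}

\emph{Proof}. Sufficiency follows from Theorem \ref{thm-moments}, as $N/(2N-2)\leq\theta_3$. For necessity, Lemma \ref{lem-Lp} applies with $p=3$, and the proofs of (\ref{m2}) and (\ref{LF}) remain valid. So (\ref{m3}) gives $E(z^*)^3=D_3(x)$ for all $x$, and the Markov property gives $\cL D_3=0$. By (\ref{LF}), $\sum_{(j,i)\in\cE}(x_j-x_i)^3$ vanishes identically. Its coefficient of $x_i^2x_j$ is $3(1_{(j,i)\in\cE}-1_{(i,j)\in\cE})$. \hfill$\Box$

\medskip
By (\ref{m4}), an observer who knows the fourth moments knows $Q$. It remains to recover $G$ from $Q$.

Let $0\leq\theta<\theta_4$, and let $\cP$ be the space of quartic forms that are invariant under translation along $1_N$. The generator preserves $\cP$, and $e^{t\cL}f=Ef(x(t))\to0$ for $f\in\cP$ by Lemma \ref{lem-Lp}. Hence $\cL$ is Hurwitz on $\cP$, and $Q$ is the unique solution in $\cP$ of
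\begin{equation}\label{poisson}
\cL Q=-b .
\end{equation}

For an edge $e$ and a time $t$, define the random vector $v=v^{e,t}$ by $v^Tx=\nabla_e(A(t)x)$. For a set $S$ of agents and an even function $f$, write
\[
v(S)=\sum_{k\in S}v_k,\qquad J[f]=\sum_e\int_0^\infty Ef(v^{e,t})\,dt .
\]
Then $Q(x)=J[(v^Tx)^4]$, so the symmetric coefficient tensor of $Q$ is
\[
T_{ijkl}=J[v_iv_jv_kv_l].
\]
These integrals converge absolutely by H\"older's inequality. Applying (\ref{LV}) with $x=\delta_k$ gives
\begin{equation}\label{energy}
J[v_k^2]=\frac{1-1/N}{2\kappa}\leq\frac1{2(1-\theta)} .
\end{equation}
For $i\neq j$, the test uses the following quantities, all determined by $Q$:
\begin{gather*}
\tau_{ij}=T_{iijj},\qquad \tau_i^*=\max_{k\neq i}\tau_{ik},\qquad \mu_{ij}=\min\{\tau_i^*,\tau_j^*\},\\
g_{ij}=\tau_{ij}-\max_{k\notin\{i,j\}}\max\{T_{ikjj},\,T_{jkii}\}.
\end{gather*}
Three lemmas are needed. The first implies that $g_{ij}\leq0$ for nonadjacent agents when $\theta=0$. The second shows that $g_{ij}>0$ for adjacent agents when $\theta=0$. The third controls the effect of the noise at the scale set by the degrees.

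\begin{lemma}\label{lem-local}
Let $0\leq\theta<\theta_4$. For $I=(i_1,i_2,i_3,i_4)$ put $\Sigma_I=\sum_r(d_{i_r}+1)$ and $\beta_I=\sum_e\prod_r\nabla_e\delta_{i_r}$. Then
\begin{equation}\label{local}
\Sigma_IT_I=\beta_I+\sum_{r=1}^4J\Big[v(\bar\cN_{i_r})\prod_{l\neq r}v_{i_l}\Big]
+\theta\sum_{r<s}J\Big[\Gamma_{i_ri_s}\prod_{l\neq r,s}v_{i_l}\Big],
\end{equation}
where $\Gamma_{ii}=d_iv_i^2+\sum_{k\in\cN_i}v_k^2$, and $\Gamma_{ij}=-1_{j\in\cN_i}(v_i^2+v_j^2)$ for $i\neq j$. In particular, if $i\neq j$ are not adjacent, then
\begin{multline}\label{nonedge}
\sum_{k\in\cN_i}(\tau_{ij}-T_{ikjj})+\sum_{k\in\cN_j}(\tau_{ij}-T_{jkii})\\
=\frac\theta2\Big[(d_i+d_j)\tau_{ij}+\sum_{k\in\cN_i}\tau_{kj}+\sum_{k\in\cN_j}\tau_{ki}\Big].
\end{multline}
\end{lemma}

\emph{Proof}. Since $\sum_kq_k(x)v_k^2=x^T\Gamma x$, equation (\ref{poisson}) reads
\[
4J\big[(v^TLx)(v^Tx)^3\big]=b(x)+6\theta J\big[(x^T\Gamma x)(v^Tx)^2\big].
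\]
Polarize at $\delta_{i_1},\dots,\delta_{i_4}$ and use $v^TL\delta_i=(d_i+1)v_i-v(\bar\cN_i)$. This gives (\ref{local}). For (\ref{nonedge}), take $I=(i,i,j,j)$, for which $\beta_I=0$ and $\Gamma_{ij}=0$. \hfill$\Box$

\begin{lemma}\label{lem-gap}
Let $\theta=0$, let $\{i,j\}$ be an edge, and put $n=d_i+d_j+3$. Then
\[
\tau_{ij}\geq\frac1{2n},\qquad g_{ij}\geq\frac1{16n}.
\]
\end{lemma}

\emph{Proof}. Here $\dot v=-Lv$, and $v$ is the difference of two probability vectors. Its positive entries thus sum to at most $1$, and its negative entries to at least $-1$. Also $n\geq6$, because $G$ is connected and $N\geq3$.

First consider the contribution of $e=\{i,j\}$ itself, where $v(0)=\delta_i-\delta_j$. Put $u=-v_iv_j$. For $0<\eta<1$, let $t_\eta$ be the first time at which $u=\eta$. On $[0,t_\eta]$ we have $v_i>0>v_j$, and
\[
\dot v_i\geq-d_iv_i-1,\qquad \frac d{dt}|v_j|\geq-d_j|v_j|-1,\qquad v_i+|v_j|\leq1+u .
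\]
Therefore $-\dot u\leq(n-2)u+1$, and
\begin{equation}\label{own}
\int_0^{t_\eta}u(u-\eta)\,dt\geq\int_\eta^1\frac{u(u-\eta)\,du}{(n-2)u+1}
\geq(1-\eta)^2\int_0^1\frac{r^2\,dr}{(n-2)r+1}\geq\frac{(1-\eta)^2}{2n}.
\end{equation}
The second step substitutes $u=\eta+(1-\eta)r\geq r$, and the third is the Cauchy--Schwarz inequality. Letting $\eta\downarrow0$ proves the bound on $\tau_{ij}$.

Now fix $k\notin\{i,j\}$, and put $\Sigma=d_i+d_k+2d_j+4\geq n+3\geq9$. By (\ref{local}),
\begin{equation}\label{split}
\Sigma(\tau_{ij}-T_{ikjj})=J[H]-J\big[v_j^2v_kv(\bar\cN_i)\big],
\end{equation}
where $H=\Sigma v_i^2v_j^2-v_iv_jW$ and $W=v_jv(\bar\cN_k)+2v_kv(\bar\cN_j)$.

To bound the last integrand in (\ref{split}), we may assume $v_j>0$, since it is even in $v$. If $v_k\geq0$, then $v_j+v_k\leq1$, and it is at most
\[
v_j^2v_k\leq\frac{v_j^2v_k}{v_j+v_k}\leq\frac{v_j(v_j+v_k)}4\leq\frac{3v_j^2+v_k^2}8 .
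\]
If $v_k<0$, we use $j\in\bar\cN_i$, which gives $v(\bar\cN_i)\geq v_j-1$. The integrand is then at most $v_j^2(1-v_j)|v_k|\leq v_j|v_k|/4$, and the same bound holds. By (\ref{energy}), $J[v_j^2v_kv(\bar\cN_i)]\leq1/4$.

For all $e$ and $t$ we have $H\geq-W^2/(4\Sigma)$, and $J[W^2]\leq J[3v_j^2+6v_k^2]\leq9/2$. For $e=\{i,j\}$ and $t\leq t_\eta$ a better bound is available. Unless it is zero, $v_k$ shares its sign with $v_i$ or $v_j$, so $|v_k|\leq1-u$ and $|W|\leq3-2u$. With $\eta=3/(\Sigma+2)$, this gives $H\geq(\Sigma+2)u(u-\eta)$. By (\ref{own}),
\[
J[H]\geq\frac{(\Sigma-1)^2}{2n(\Sigma+2)}-\frac9{8\Sigma}.
\]
Insert these bounds in (\ref{split}) and use $n\leq\Sigma-3$:
\[
n(\tau_{ij}-T_{ikjj})\geq\frac{(\Sigma-1)^2}{2\Sigma(\Sigma+2)}-\Big(1-\frac3\Sigma\Big)\Big(\frac14+\frac9{8\Sigma}\Big)
\geq\frac{32}{99}-\frac{25}{96}>\frac1{16}.
\]
Here the first term increases for $\Sigma\geq9$, and the subtracted product is largest at $\Sigma=18$. The same argument applies with $i$ and $j$ exchanged. \hfill$\Box$

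\begin{lemma}\label{lem-perturb}
Let $0\leq\theta\leq1/2000$, and let $T^0$ be the tensor of the same graph at $\theta=0$. Then $J[v_k^2|v|^2]\leq1.002$ for every $k$. If $I=(i,i,j,j)$ or $I=(i,k,j,j)$, with $i,j,k$ distinct, then
\[
\Sigma_I|T_I|\leq3.02,\qquad \Sigma_I|T_I-T_I^0|\leq48\theta .
\]
\end{lemma}

\emph{Proof}. Write $E_\vartheta$ and $J_\vartheta$ for $E$ and $J$ at noise level $\vartheta$. We first show that
\begin{equation}\label{max}
E_\vartheta v(S)^2\leq1,\qquad E_\vartheta|v|^2\leq2,\qquad 0\leq\vartheta\leq1 .
\end{equation}
Let $R_{ij}(t)=E_\vartheta(x_i(t)-x_j(t))^2$. The inequality $2uh+\vartheta h^2\leq(u+h)^2-u^2$ gives, for $i\neq j$,
\[
\dot R_{ij}\leq\sum_{k\in\cN_i}(R_{kj}-R_{ij})+\sum_{k\in\cN_j}(R_{ik}-R_{ij}).
\]
Hence $\max_{i,j}R_{ij}$ does not increase. Taking $x$ to be the indicator of $S$ gives the first bound. The sum of the matrices $R$ for $x=\delta_1,\dots,\delta_N$ obeys the same inequality and has initial maximum $2$, which gives the second.

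Picard iteration in (\ref{linear}) expands $X=v^Tx$ as $\sum_{n\geq0}\theta^{n/2}X_n$. Here $X_n$ lies in the $n$th Wiener chaos and does not depend on $\theta$, and $X_0$ is the noise-free value. Nelson's theorem \cite{Nelson} states that, for $p\geq2$ and $Y_n$ in the $n$th chaos,
\begin{equation}\label{nelson}
\Big\|\sum_nY_n\Big\|_p^2\leq\sum_n(p-1)^n\|Y_n\|_2^2 .
\end{equation}
Put $\tilde X=X-X_0$. Taking $p=4$, we get
\[
\|X\|_4^2\leq E_{3\theta}X^2,\qquad \|\tilde X\|_4^2\leq E_{3\theta}X^2-X_0^2\leq3\theta E_1X^2 .
\]
The first inequality, with H\"older's inequality, (\ref{energy}) and (\ref{max}), yields
\begin{equation}\label{apriori}
J[v_k^2|v|^2]\leq\frac1{1-3\theta}\leq1.002,\qquad
\big|J[v_kv_lv(S)v(S')]\big|\leq\frac1{2(1-3\theta)}\leq0.501 .
\end{equation}
With $\varepsilon^2=3\theta/(1-3\theta)$, the second yields
\[
\sum_e\int_0^\infty\|\tilde v_k\|_4^2\,dt\leq J_{3\theta}[v_k^2]-J_0[v_k^2]\leq\frac{\varepsilon^2}2,\qquad \|\tilde v(S)\|_4\leq\varepsilon .
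\]
Split each factor of $v_kv_lv(S)v(S')$ into its mean and its centered part. A term with one centered factor has mean zero. A term with $r\geq2$ centered factors contributes at most $\varepsilon^r/2$ in absolute value, by H\"older's inequality and then Cauchy--Schwarz in $(e,t)$. Thus
\begin{equation}\label{diff}
\big|(J-J_0)[v_kv_lv(S)v(S')]\big|\leq\tfrac12(6\varepsilon^2+4\varepsilon^3+\varepsilon^4)\leq10\theta .
\end{equation}

We now return to (\ref{local}). Since $|\Gamma_{ij}-1_{i=j}d_iv_i^2|\leq|v|^2$, its last term equals $\theta(\Lambda T_I+\rho)$, where $|\rho|\leq6\times1.002$ by (\ref{apriori}). Here $\Lambda=d_i+d_j$ for $I=(i,i,j,j)$ and $\Lambda=d_j$ for $I=(i,k,j,j)$. In both cases $\Lambda\leq\Sigma_I/2$ and $\beta_I\in\{0,1\}$. Therefore
\[
(1-\theta/2)\Sigma_I|T_I|\leq1+4\times0.501+6.012\,\theta,
\]
which gives $\Sigma_I|T_I|\leq3.02$. Subtracting (\ref{local}) at $\theta=0$ and using (\ref{diff}) gives
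\[
\Sigma_I|T_I-T_I^0|\leq(40+1.51+6.012)\theta\leq48\theta . \tag*{$\Box$}
\]

\begin{theorem}\label{thm-test}
Assume (A1) and $0\leq\theta\leq1/2000$. For all $i\neq j$ we have $\mu_{ij}>0$, and
\[
g_{ij}\geq\frac{\mu_{ij}}{130}\ \text{ if $\{i,j\}$ is an edge},\qquad
g_{ij}\leq\frac{\mu_{ij}}{400}\ \text{ otherwise}.
\]
Consequently, for $0<a\sigma^2\leq1/2000$, the fourth moment of $z^*$ as a function of the initial state determines $G$. The edges are exactly the pairs with $g_{ij}>\mu_{ij}/200$.
\end{theorem}

\emph{Proof}. By Lemma \ref{lem-perturb}, for all $k\neq l$,
\begin{equation}\label{upper}
\tau_{kl}\leq\frac{1.51}{d_k+d_l+2}\leq\frac{1.51}{d_k+3}.
\end{equation}

Let $\{i,j\}$ be an edge, and put $n=d_i+d_j+3\geq6$. The value of $\Sigma_I$ is $2(n-1)\geq5n/3$ for $\tau_{ij}$, and it exceeds $n$ for $T_{ikjj}$ and $T_{jkii}$. Since $48\theta\leq0.024$, Lemmas \ref{lem-gap} and \ref{lem-perturb} give
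\begin{equation}\label{lower}
\tau_{ij}\geq\frac{0.5-0.0144}n\geq\frac{0.48}n,\qquad
g_{ij}\geq\frac{0.0625-0.0144-0.024}n\geq\frac{0.024}n .
\end{equation}
Every agent has a neighbor, so every $\tau_i^*$ is positive. Applying (\ref{upper}) at the endpoint of larger degree gives $\mu_{ij}\leq3.02/n$. Hence $g_{ij}\geq\mu_{ij}/130$.

Now let $i$ and $j$ be nonadjacent. We claim that
\begin{equation}\label{claim}
\sum_{k\in\cN_i}\tau_{kj}\leq8d_i\mu_{ij}.
\end{equation}
The sum is at most $d_i\tau_j^*$, so it suffices to bound it by $8d_i\tau_i^*$. Suppose that some neighbor $k$ of $i$ has $d_k\leq d_i$. Then $d_i\geq2$, and (\ref{lower}) and Lemma \ref{lem-perturb} give
\[
8d_i\tau_i^*\geq\frac{3.84\,d_i}{2d_i+3}>1.002\geq J[v_j^2|v|^2]\geq\sum_{k\in\cN_i}\tau_{kj}.
\]
Otherwise every neighbor $k$ has $d_k>d_i$. Then $\tau_i^*\geq\tau_{ik}\geq0.24/(d_k+3)$, so $\tau_{kj}\leq8\tau_i^*$ by (\ref{upper}). This proves (\ref{claim}).

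The left side of (\ref{nonedge}) is at least $(d_i+d_j)g_{ij}$. On the right side, use $\tau_{ij}\leq\mu_{ij}$, (\ref{claim}), and (\ref{claim}) with $i$ and $j$ exchanged. This gives $g_{ij}\leq\frac92\theta\mu_{ij}\leq\mu_{ij}/400$. The final assertion follows from (\ref{m4}). \hfill$\Box$

\medskip
Identifiability extends to almost all gains in the range of (\ref{m4}), and one typical initial state is enough if the moment is known exactly.

\begin{corollary}\label{cor-generic}
For each $N\geq3$ there is a finite, possibly empty, set $\Theta_N\subset(1/2000,\theta_4)$ of algebraic numbers with the following property. If $\theta\in(0,\theta_4)\setminus\Theta_N$, then for almost every initial state, distinct connected undirected graphs on $\{1,\dots,N\}$ give distinct values of $E(z^*-m)^4$.
\end{corollary}

\emph{Proof}. By (\ref{poisson}) and Cramer's rule, the coefficients of $Q=Q_G$ are rational functions of $\theta$ over $\mathbb{Q}$. For $G\neq G'$, Theorem \ref{thm-test} shows that $Q_G\neq Q_{G'}$ when $\theta\leq1/2000$. So equality holds for at most finitely many $\theta$, all algebraic. Let $\Theta_N$ collect these values over the finitely many pairs of graphs. For any other $\theta$, the product of the differences $Q_G-Q_{G'}$ is a nonzero polynomial in $x$, and its zero set is null. \hfill$\Box$

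\medskip
The margin in Theorem \ref{thm-test} also allows the moments to be estimated from data.

\begin{corollary}\label{cor-runs}
Assume (A1) and $0<\theta\leq1/2000$. Let $\Delta$ be a known bound on the degrees, and let $0<\alpha<1$. Then $G$ can be recovered with probability at least $1-\alpha$ from the decision values of at most $CN^3\Delta^2\theta^{-2}\log(N/\alpha)$ independent runs with chosen initial states, where $C$ is an absolute constant.
\end{corollary}

\emph{Proof}. By (\ref{lower}), $\mu_{ij}\geq0.48/(2\Delta+3)$. So the test remains correct if the entries of $T$ that it uses are known to within $c/\Delta$, for a small absolute $c>0$. By polarization,
\[
T_I=\frac1{384}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,Q\Big(\sum_r\epsilon_r\delta_{i_r}\Big).
\]
It thus suffices to estimate $Q$ to that accuracy at $O(N^3)$ states with $|x|\leq4$.

Apply (\ref{nelson}) with $p=8$ to $m(x(t))-m$. By (\ref{m2}) at noise level $7\theta$ and Fatou's lemma,
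\[
\|z^*-m\|_8^2\leq\frac{7\theta V}{N^2(1-7\theta)} .
\]
Since $K_4\leq N^4/\theta^3$, the variable $K_4(z^*-m)^4$ has variance $O(\theta^{-2})$. By (\ref{m4}) and Chebyshev's inequality, averaging $O(\Delta^2\theta^{-2})$ runs gives $Q(x)$ to the required accuracy with probability at least $3/4$. Taking the median of $O(\log(N/\alpha))$ such estimates, and a union bound over the states, completes the proof. \hfill$\Box$

\section{Networks with Switching Topology}\label{sec-switch}

We now let the topology depend on time, under the following assumption.

\medskip
(\textbf{A2}). The graph $G(t)$ is undirected, deterministic and piecewise constant. The edges that are present for an infinite total time form a connected graph on the $N$ agents.
\medskip

In (\ref{Q}), $b$ is replaced by the sum $b_t$ over the edges present at time $t$. Switching cannot change the first three moments, and it cannot remove the excess in the fourth.

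\begin{theorem}\label{thm-switch}
Under (A2), formulas (\ref{m2})--(\ref{m4}) hold in the same ranges of $\theta$. For $0<\theta<\theta_4$, we have $Q(x)>0$ unless all initial states are equal.
\end{theorem}

\emph{Proof}. Let $\Psi(t,s)$ be the transition matrix of the noise-free system. It is doubly stochastic, so its norm is at most $1$. For symmetric interactions, the noise-free states converge, and agents joined by an edge of infinite total duration have the same limit \cite{HT}. Thus $\Psi(t,s)\to\frac1N1_N1_N^T$ as $t\to\infty$.

Variation of constants and the It\^o isometry give
\[
E|x(t)-\Psi(t,s)x(s)|^2\leq2\theta E\int_s^\infty P\,dr .
\]
The right side therefore bounds $\limsup_tEV(x(t))$, and it tends to $0$ as $s\to\infty$ by Lemma \ref{lem-Lp}. So the convergence statement of that lemma applies.

The generator identities in the proof of Theorem \ref{thm-moments} hold for every undirected graph, connected or not, and the formulas follow as before. Finally, $Q(x)=0$ forces $E\int_0^\infty P\,dt=0$, and this expectation equals $V(x)/(2\kappa)$. \hfill$\Box$

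\medskip
The switching signal itself cannot be recovered, since inserting an interval without edges does not change the law of $z^*$. For a periodic schedule that uses its edges equally, the union graph can still be found.

\begin{corollary}\label{cor-periodic}
Let $G(t)$ satisfy (A2) and be periodic in the original time of (\ref{model}). Suppose that all edges of the union graph $G^u$ are present for the same total time in each period. Fix $\sigma$ and the signal. Then, for all sufficiently small $a>0$, the pairs with $g_{ij}>\mu_{ij}/200$ are exactly the edges of $G^u$.
\end{corollary}

\emph{Proof}. Work in the original time. Let $t_0$ be the period and $t_1$ the common duration of the edges. Let $\cL^0$ and $b$ belong to $G^u$ at $\theta=0$. On $\cP$, the operators $\Phi(t)f=Ef(x(t))$ solve $\dot\Phi=a\Phi\cL_t$. Since $\theta=a\sigma^2$,
\[
\Phi(t_0)=I+at_1\cL^0+O(a^2).
\]
By periodicity, $Q=a\int_0^{t_0}\Phi(t)b_t\,dt+\Phi(t_0)Q$. Hence $(\cL^0+O(a))Q=-b+O(a)$, and $Q$ tends to $-(\cL^0)^{-1}b$ as $a\to0$. The result follows from Theorem \ref{thm-test} at $\theta=0$ and the continuity of $g_{ij}$ and $\mu_{ij}$ in $Q$. \hfill$\Box$

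\section{Examples}\label{sec-ex}

\textbf{Example 5.1} Let $N=3$ and $\theta=1/3$. For the triangle, (\ref{poisson}) gives $Q=\frac34V^2$. For the path with center $2$, put $u=x_1-x_2$ and $w=x_3-x_2$. Then
\[
Q=\frac1{83}\big[23(u^4+w^4)-22(u^3w+uw^3)+27u^2w^2\big].
\]
Let one agent start at $3$ and the others at $0$. On every connected graph, $z^*$ has mean $1$, variance $2/7$ and third central moment $1/14$. The fourth central moment is $3/14+Q/126$. This is about $0.429$ on the triangle. On the path it is about $0.392$ if the agent starting at $3$ is an end, and about $0.439$ if it is the center.

On the path at $\theta=0$, the ratio $g_{ij}/\mu_{ij}$ equals $9/10$ for the edges and $0$ for the remaining pair. At $\theta=1/3$ the values are $31/33$ and $7/33$. So here the ratio still separates the pairs at a much larger gain, although the threshold $1/200$ no longer does.

\medskip
\noindent\textbf{Example 5.2} The switching example of \cite{NL} alternates, for equal times, between the edge sets $\{\{1,2\},\{2,3\}\}$ and $\{\{1,3\},\{3,4\}\}$, with $\sigma=1$ and $x=(1,2,5,-10)^T$. Here $V=129$ and $S_3=-672$. If we take $a=1/2$, Theorem \ref{thm-switch} shows that $z^*$ has mean $-1/2$, variance $129/20$ and third central moment $-56/5$, exactly as on the complete graph. For sufficiently small $a$, Corollary \ref{cor-periodic} recovers the four edges from the fourth moments.

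\section{Conclusion}\label{sec-concl}

Under multiplicative noises of equal intensity, and in the stated ranges of the gain, all connected undirected networks give the decision value the same first three moments. The fourth moment determines a fixed unweighted network. This holds by an explicit test for $0<a\sigma^2\leq1/2000$, and with at most finitely many exceptions for each $N$ up to $N/(2N-1)$. It remains open whether exceptional gains exist, and whether the law of the decision value determines every strongly connected digraph.

\end{document}
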